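# A symmetric enriched Dirichlet process that learns dependence whatever the marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enriched Dirichlet process is more flexible than the Dirichlet process on a product space, but one coordinate must be put first and the conditionals at different points are unrelated. We construct a conjugate prior with neither feature. Both marginals are Dirichlet processes with a common precision, each is independent of the corresponding conditionals, and the bounded log odds ratio function $h$ has a prior of the user's choice. Our main result is a finite sample bound. On a supremum norm ball, the log marginal likelihood of $h$ equals its nonparametric profile log likelihood up to a remainder whose Lipschitz constant depends only on the radius and the precision. Two consequences hold for all true marginals, whether discrete, continuous or singular. In a well-specified linear model for $h$, with bounded statistics, nonsingular information and a regular compactly supported prior, the posterior satisfies an efficient Bernstein–von Mises theorem. For Hölder smooth $h$ with a known bound, a series prior adapts to the minimax rate up to a logarithm. Finally, for a different class of series priors on compact spaces, the posterior is weakly consistent, and asymptotically normal for smooth linear functionals, at every distribution.

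**Keywords:** Bayesian nonparametric inference, conjugate priors, Dirichlet process, odds ratio, Schrödinger bridge, Bernstein–von Mises theorem, posterior contraction

## 1 Motivation

Let $(X_i,Y_i)$ be i.i.d. given a random probability measure $\mathbf P$ on $\mathcal X\times\mathcal Y$. A Dirichlet process prior (Ferguson (1973)) gives an explicit posterior, but ties the uncertainty about every feature of $\mathbf P$ to one number. Wade, Mongelluzzo and Petrone (2011) asked for a conjugate prior without this constraint. Their Enriched Dirichlet Process (EDP) assigns independent Dirichlet processes to the marginal of $X$ and to each conditional of $Y$ given $X=x$. This has two costs. The user must decide which variable comes first. Moreover, the data leave the conditional at an unobserved $x$ exactly as it was a priori.

Something has to be given up. For a finite table, if the marginal and the individual conditionals are mutually independent in both directions, then a prior with a positive density is Dirichlet (Geiger and Heckerman (1997)). The EDP keeps mutual independence and drops one direction. Here we keep both directions and let the conditionals depend on each other. We write

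$$\mathbf P(dx,dy)=\frac{e^{h(x,y)}\,U(dx)\,V(dy)}{\langle U,V\rangle_h},\qquad \langle u,v\rangle_h=\iint e^{h}\,du\,dv, \tag{1}$$

where $U,V$ are probability measures and $h$ determines the odds ratios. Given $h$, the law of $(U,V)$ is that of two independent Dirichlet processes of precision $\tau$, reweighted by $\langle U,V\rangle_h^{-\tau}$. The resulting prior is conjugate, and both marginals of $\mathbf P$ are exactly Dirichlet processes.

The harder question is whether such a prior learns $h$. The model is undominated, and $\mathbf P$ is discrete while the data may be continuous. In such settings a Dirichlet process on a nuisance parameter can make the posterior inconsistent (Diaconis and Freedman (1986)). Here the marginal likelihood of $h$ is an integral, over two spaces of measures, of a power that grows with the sample size.

We evaluate this integral up to a bounded factor, uniformly over all samples and all uniformly bounded $h$ (Theorem 3). If $h$ is bounded and the model is well specified, efficient parametric inference (Theorem 4) and nearly minimax nonparametric rates (Theorem 5 and Proposition 2) follow under conditions on the prior of $h$ and, in the parametric case, nonsingular information. The true marginals need no regularity and no relation to the base measures. A separate argument shows that Laplace series priors on compact spaces give valid large sample inference for smooth means at every distribution (Theorem 6).

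Section 2 collects the tools, and Section 3 reviews the finite case. The process is defined and studied in Section 4, and Section 5 gives two examples. All proofs are in the Appendix.

## 2 Preliminaries: Dirichlet Tilting and Schrödinger Bridges

The spaces $\mathcal X,\mathcal Y$ are Polish, and all functions are measurable. We write $uf=\int f\,du$, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the total variation norm. A function $(f\oplus g)(x,y)=f(x)+g(y)$, with $f,g$ bounded, is called *additive*. For a probability measure $u$ and a bounded $f$, let $u^f=e^fu/u(e^f)$.

Let $D_\alpha$ be the law of the Dirichlet process with parameter $\alpha$ of mass $\tau$. Conjugacy means that, for $\Phi\ge0$,

$$\iint \Phi(u,x)\,u(dx)D_\alpha(du)=\iint \Phi(u,x)\,D_{\alpha+\delta_x}(du)\,\frac{\alpha(dx)}{\tau}. \tag{2}$$

Also, $D_{\alpha+\delta_x}$ is the law of $(1-\omega)U+\omega\delta_x$ for independent $U\sim D_\alpha$ and $\omega\sim\mathrm{beta}(1,\tau)$. We will use the tilting identity

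$$\int \Phi(u^f)\,u(e^f)^{-\tau}D_\alpha(du)=e^{-\alpha f}\int\Phi\,dD_\alpha ,\qquad f\text{ bounded}. \tag{3}$$

The case $\Phi=1$ goes back to Cifarelli and Regazzini (1990). The general case is the quasi-invariance of the gamma process (Tsilevich, Vershik and Yor (2001)), with the total mass integrated out.

For probability measures $a$ on $\mathcal X$ and $b$ on $\mathcal Y$, define the seminorm

$$d_{a,b}(k)=\inf_{f,g}\|k-f\oplus g\|_{L^2(a\otimes b)} .$$

It measures the size of $k$ as a log odds ratio function. The next lemma gathers facts of a standard kind about matrix scaling and entropic transport; see Franklin and Lorenz (1989) and Del Moral and Jasra (2026). We prove it because the uniformity of the constants matters.

**Lemma 1.** *Let $\|h\|,\|h'\|\le M$. All constants below depend only on $M$.*

1. *There is a unique function $p_h^{a,b}=\exp(h+f\oplus g)$ whose $b$-integral is one for every $x$ and whose $a$-integral is one for every $y$. It satisfies $\|\log p_h^{a,b}\|\le4M$ and*
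$$\|\log p_h^{a,b}-\log p_{h'}^{a',b'}\|\le C\big(\|h-h'\|+\|a-a'\|_1+\|b-b'\|_1\big). \tag{4}$$
2. *Put $S_h^{a,b}=p_h^{a,b}\,a\otimes b$ and $\Lambda_h(a,b)=-af-bg$. With $S=S_h^{a,b}$, $S'=S_{h'}^{a,b}$ and $k=h'-h$,*
$$\Lambda_{h'}(a,b)-\Lambda_h(a,b)=Sk+KL(S\,|\,S'), \tag{5}$$
$$KL(S\,|\,S')\asymp\|\log p_{h'}^{a,b}-\log p_h^{a,b}\|^2_{L^2(a\otimes b)}\asymp d_{a,b}(k)^2, \tag{6}$$
$$KL(S\,|\,S')=\tfrac12\inf_{f,g}S(k-f\oplus g)^2+O(\|k\|^3). \tag{7}$$

The measure $S_h^{a,b}$ is the *Schrödinger bridge*: the distribution with marginals $a,b$ and the odds ratios of $h$. The number $\Lambda_h(a,b)$ is the entropic transport value, the maximum of $\gamma h-KL(\gamma\,|\,a\otimes b)$ over couplings $\gamma$ of $a$ and $b$.

## 3 Finite case: Dirichlet Tables with Given Odds Ratios

Suppose that a finite table $(\mathbf p_{ij})$ is Dirichlet with parameters $\gamma_{ij}$. Let $\alpha_i$, $\beta_j$ and $\tau$ be their row sums, column sums and total. Write $\mathbf p_{ij}\propto e^{h_{ij}}u_iv_j$, with $h$ vanishing on the first row and column. In logarithmic coordinates this change of variables is linear, and the density of $(u,v)$ given $h$ is proportional to

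$$\prod_iu_i^{\alpha_i-1}\prod_jv_j^{\beta_j-1}\Big(\sum_{i,j}e^{h_{ij}}u_iv_j\Big)^{-\tau}.$$

The odds ratios are functions of the conditionals in either direction. Their law can therefore be changed at will without affecting the laws of the marginals, or the independence of each marginal from its conditionals.

This much is known. It appears for $2\times2$ tables in Geiger and Heckerman (1995), and Byrne and Dawid (2014) use such priors, which are strong hyper Markov in the sense of Dawid and Lauritzen (1993), for case-control studies. Related independence properties with one fixed odds ratio occur in the theory of independence preserving maps (Kołodziejek et al. (2025)).

**Remark 1.** The displayed density involves only the marginal parameters and one bilinear form. It thus makes sense on general spaces, where conditioning a Dirichlet process on a smooth odds ratio function does not.

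## 4 Symmetric Enriched Dirichlet Process

**Definition 1.** *Let $\alpha$ and $\beta$ be finite measures on $\mathcal X$ and $\mathcal Y$ with the same mass $\tau>0$. Let $H$ be a Borel probability measure on a $\|\cdot\|$-separable space of bounded functions on $\mathcal X\times\mathcal Y$. Draw $h\sim H$ and, given $h$, draw $(U,V)$ from*

$$\Pi_{\alpha,\beta,h}(du,dv)=\frac{\langle u,v\rangle_h^{-\tau}}{Z_h(\alpha,\beta)}\,D_\alpha(du)\,D_\beta(dv), \tag{8}$$

*where $Z_h(\alpha,\beta)$ is the normalizing constant. The random measure (1) is a* Symmetric Enriched Dirichlet Process, *written $\mathbf P\sim SEDP(\alpha,\beta,H)$.*

### 4.1 Properties

Under (1), the conditional of $Y$ given $X=x$ is $V^{h(x,\cdot)}$, a jointly measurable function of $(h,V,x)$. The conditional of $X$ given $Y=y$ is $U^{h(\cdot,y)}$. The following theorem says that each marginal is independent of its conditionals, and that no other law for $(U,V)$ achieves this with the given Dirichlet marginals.

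**Theorem 2.** *Let $h\sim H$, let $U,V$ be random probability measures, and define $\mathbf P$ by (1). Then $(U,V)$ has conditional law (8) given $h$ if and only if both of the following hold:*

1. *$\mathbf P_X\sim D_\alpha$, and $\mathbf P_X$ is independent of $(h,V)$;*
2. *$\mathbf P_Y\sim D_\beta$, and $\mathbf P_Y$ is independent of $(h,U)$.*

The marginals are thus governed by $\alpha$ and $\beta$, while the location and the variability of the dependence are governed separately by $H$.

**Remark 2.** The proof also explains the common precision. If $\alpha$ and $\beta$ have different masses, conditions 1 and 2 can hold only when $\langle u,v\rangle_h$ factorizes into a function of $u$ and a function of $v$, for $D_\alpha\otimes D_\beta$-almost every $(u,v)$.

### 4.2 Posterior

Given observations $(x_i,y_i)$, $i\le n$, put $\alpha_n=\alpha+\sum_i\delta_{x_i}$ and $\beta_n=\beta+\sum_i\delta_{y_i}$. Let $\mathbb P_n$ be the empirical measure and $\hat a,\hat b$ its marginals.

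**Proposition 1.** *If $(X_i,Y_i)\mid\mathbf P\overset{iid}{\sim}\mathbf P$ and $\mathbf P\sim SEDP(\alpha,\beta,H)$, then the posterior is $SEDP(\alpha_n,\beta_n,H_n)$, where*

$$H_n(dh)\propto e^{\ell_n(h)}H(dh),\qquad \ell_n(h)=n\mathbb P_nh+\log Z_h(\alpha_n,\beta_n)-\log Z_h(\alpha,\beta). \tag{9}$$

*If $\int e^{\delta\|h\|}H(dh)<\infty$ for some $\delta>0$, then $H_n$ is proper for every sample.*

We always use this version of the posterior. By Theorem 2, the same $H_n$ results if the $x_i$ are fixed by design, or if the $y_i$ are.

### 4.3 Predictive Rule and Marginal Likelihood

Let $a=\alpha/\tau$ and $b=\beta/\tau$. By (2), the mean of $\mathbf P$ given $h$ is $\kappa_h\,a\otimes b$, where

$$\kappa_h(x,y)=e^{h(x,y)}\,\frac{Z_h(\alpha+\delta_x,\beta+\delta_y)}{Z_h(\alpha,\beta)} .$$

This is our main result.

**Theorem 3.** *For each $M$ there is a constant $C_M$, depending on nothing else, such that the following hold whenever $\|h\|,\|h'\|\le M$.*

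1. *For all $\alpha,\beta$ with common mass $\tau$,*
$$\|\log\kappa_h-\log p_h^{a,b}\|\le\frac{C_M}{1+\tau}.$$
2. *For every $n\ge1$ and every sample,*
$$\ell_n(h)=n\big\{\mathbb P_nh-\Lambda_h(\hat a,\hat b)\big\}+r_n(h), \tag{10}$$
*where $r_n(0)=0$ and $|r_n(h)-r_n(h')|\le C_M(1+\tau)\|h-h'\|$.*

Applied to $(\alpha_n,\beta_n)$, the first part describes the urn scheme. Given $h$, the next pair is drawn from the bridge between the two Pólya predictive distributions, up to a factor $1+O(1/n)$ in the density.

In the second part, the leading term is, up to a constant, the maximum over $(u,v)$ of the log probability that (1) gives to the sample. Integrating out the two infinite dimensional nuisance parameters is therefore equivalent to maximizing over them, up to a bounded factor.

The proof rests on a random version of Sinkhorn's algorithm, which rescales $e^h$ alternately to freshly drawn Dirichlet marginals. The law (8) is stationary for this iteration, and each step is a contraction. Moving one unit atom of a base measure perturbs a step by $O(1/\tau)$, so it perturbs the stationary law by the same order. This makes $\kappa_he^{-h}$ almost a product, and a density that is almost a rescaling of $e^h$ and has the right marginals must be close to the bridge.

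### 4.4 Asymptotics

From now on the data are i.i.d. from a fixed distribution $P_0$ with marginals $a_0,b_0$. In Theorems 4 and 5 we assume $P_0=S_{h_0}^{a_0,b_0}$ for a bounded $h_0$. The marginals $a_0,b_0$ and the base measures $\alpha,\beta$ are arbitrary.

First let $h_\psi=\psi^Ts$, where $s:\mathcal X\times\mathcal Y\to\mathbb R^q$ is bounded, and let $h_0=h_{\psi_0}$. Let $\tilde s$ be the residual of $s$ after projection in $L^2(P_0)$ on the closure of the additive functions. These functions generate the nuisance scores, so $\tilde s$ is the efficient score and $I=P_0(\tilde s\tilde s^T)$ is the efficient information.

**Theorem 4.** *Suppose that $I$ is nonsingular, and that the prior of $\psi$ has a bounded, compactly supported density which is continuous and positive at $\psi_0$. Then the total variation distance between the posterior law of $\sqrt n(\psi-\psi_0)$ and*

$$N\big(I^{-1}\sqrt n\,\mathbb P_n\tilde s,\;I^{-1}\big)$$

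*tends to zero in probability.*

For nonparametric $h$, the usual prior mass and entropy conditions are needed for $H$ alone. The marginals do not enter the rate.

**Theorem 5.** *Suppose that $\|h_0\|\le M$ and $\|h\|\le M$ $H$-almost surely. Let $\varepsilon_n\to0$ with $n\varepsilon_n^2\ge\log n$. Assume that:*

1. *for some $c_1$ and all large $n$, $H(\|h-h_0\|\le\varepsilon_n)\ge e^{-c_1n\varepsilon_n^2}$;*
2. *for every $c_2$ there are $c_3$ and sets $\mathcal H_n$ such that, for all large $n$, $H(\mathcal H_n^c)\le e^{-c_2n\varepsilon_n^2}$ and $\mathcal H_n$ is covered by $e^{c_3n\varepsilon_n^2}$ supremum norm balls of radius $\varepsilon_n$.*

*Then there is a constant $K$ such that*

$$H_n\big(d_{a_0,b_0}(h-h_0)>K\varepsilon_n\big)\to0$$

*in probability, uniformly in $a_0$ and $b_0$.*

By (6), $\varepsilon_n$ is also an $L^2$ rate for the density of $P_0$ with respect to the product of its marginals.

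The Dirichlet process gives asymptotically correct inference for means at every $P_0$ (Lo (1983)). For functions of one coordinate the SEDP inherits this, since its posterior marginals are $D_{\alpha_n}$ and $D_{\beta_n}$. The next theorem treats functions of both coordinates, and allows $P_0$ to lie on a curve or to be singular in any other way.

**Theorem 6.** *Let $\mathcal X,\mathcal Y$ be compact, and let $\phi_1,\phi_2,\ldots$ have dense span in $C(\mathcal X\times\mathcal Y)$, with $\|\phi_j\|\le1$. Let $H$ be the law of $\sum_j\sigma_j\xi_j\phi_j$, where the $\xi_j$ are i.i.d. standard Laplace, $\sigma_j>0$ and $\sum_j\sigma_j<\infty$. Then, for every $P_0$ and almost every data sequence:*

1. *the posterior law of $\mathbf P$ converges weakly to $\delta_{P_0}$;*
2. *if $k=\sum_jk_j\phi_j$ with $\sum_j|k_j|/\sigma_j<\infty$, the posterior law of $\sqrt n(\mathbf Pk-\mathbb P_nk)$ converges weakly to $N(0,\mathrm{Var}_{P_0}k)$.*

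### 4.5 Comparison with different approaches

The parametrization (1) is the semiparametric odds ratio model of Chen (2007) and Osius (2009). In economics it is the matching model of Dupuy and Galichon (2014). Bayesian treatments include Stuart and Wolfram (2020), on finite spaces, and Alam, Müller and Rathouz (2025), who put a random measure prior on the baseline distribution of a tilted regression model. To our knowledge, the prior (8) on general spaces and Theorems 3–6 are new.

The profile sampler of Lee, Kosorok and Fine (2005) treats a profile likelihood as if it were a likelihood. Theorem 3 shows that, in the present model, a proper prior on the whole distribution reproduces this procedure up to a bounded Lipschitz factor. The closest Bernstein–von Mises theorem we know in an undominated model is that of Kim (2006) for proportional hazards. Theorem 3 is also analogous to the approximation of permanents by matrix scaling (McCullagh (2014); Barvinok (2016)).

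Several steps in the proofs are borrowed. The coupling is the usual one for iterated random functions (Diaconis and Freedman (1999)). The bound on empirical potentials in the proof of Theorem 4 follows Rigollet and Stromme (2025). The testing argument follows Ghosal, Ghosh and van der Vaart (2000). The shift of the prior in the proof of Theorem 6 is the device used by Castillo and Rousseau (2015).

## 5 Examples

*Logistic regression.* Let $\mathcal X\subset\mathbb R^q$ be compact, $\mathcal Y=\{0,1\}$ and $h_\psi(x,y)=y\,\psi^Tx$. The conditionals are logistic, with intercept $\mu=\log(V\{1\}/V\{0\})$. By (11) below, the prior density of $\mu$ given $\psi$ is proportional to

$$\exp\Big\{\beta\{1\}\,\mu-\int\log\big(1+e^{\mu+\psi^Tx}\big)\,\alpha(dx)\Big\},$$

so $Z_{h_\psi}$ is a one dimensional integral. The slope may have any prior, and its posterior is the same under cohort and case-control sampling. This is an exact Bayesian form of the theorem of Prentice and Pyke (1979), with proper priors and continuous covariates. Seaman and Richardson (2004) and Byrne and Dawid (2014) construct priors with this property for covariates with finitely many values.

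*Smooth dependence.* Let $\mathcal X\times\mathcal Y=[0,1]^d$ and fix $M$. We use a random series prior of the type studied by Shen and Ghosal (2015). Draw $J\ge2$ with $\Pr(J=j)\propto\exp(-j^d\log j)$. Form a linear combination of the tensor Chebyshev polynomials of degree less than $J$ in each variable, with independent coefficients uniform on $[-2^{d+2}M,2^{d+2}M]$. Obtain $h$ by truncating its values to $[-M,M]$.

**Proposition 2.** *If $h_0$ is Hölder of order $\gamma>0$ and $\|h_0\|\le M$, then the conclusion of Theorem 5 holds with $\varepsilon_n=(\log n/n)^{\gamma/(2\gamma+d)}$.*

The prior does not use $\gamma$. Up to the logarithm, the rate is minimax even when the marginals are known to be uniform. Indeed, the standard lower bound construction (Tsybakov (2009), Chapter 2) can be carried out with bumps that integrate to zero in each variable.

## 6 Final remarks

The SEDP is conjugate, requires no ordering of the two variables, and shares information among the conditionals. For bounded odds ratios, its posterior learns the dependence at a rate unaffected by the marginals.

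There are limitations. The two marginals share one precision, whereas the EDP offers many. The constant $Z_h$ has no closed form in general, although Theorem 3 approximates it by Sinkhorn's algorithm. The Dirichlet process with a non atomic base measure is not a special case, since its odds ratios are degenerate. Finally, $C_M$ grows quickly with $M$. For this reason Theorems 4 and 5 concern uniformly bounded priors on $h$, while Theorem 6 concerns unbounded ones. We have not shown that a single prior satisfies the conclusions of both Theorem 5 and Theorem 6.

## Appendix

Positive constants $c,C$ may change from line to line. In the proofs of Lemma 1 and Theorem 3 they depend only on $M$. We write $\operatorname{osc}f=\sup f-\inf f$ and $f_v(x)=\log\int e^{h(x,y)}v(dy)$.

**Proof of Lemma 1.** Define

$$T_{h,b}\,g(x)=-\log\int e^{h(x,y)+g(y)}b(dy),\qquad T^*_{h,a}f(y)=-\log\int e^{h(x,y)+f(x)}a(dx).$$

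These functions always have oscillation at most $2M$. With $\lambda=1-e^{-4M}$, we claim that

$$\operatorname{osc}(T_{h,b}g-T_{h,b}g')\le\lambda\operatorname{osc}(g-g'), \tag{A1}$$

$$\|T_{h,b}g-T_{h',b'}g\|\le\|h-h'\|+e^{4M}\|b-b'\|_1\quad\text{if }\operatorname{osc}g\le2M, \tag{A2}$$

and likewise for $T^*$. Along the segment $g_t$ from $g'$ to $g$, the derivative of $T_{h,b}g_t(x)$ is $-K_x(g-g')$, where $K_x=b^{h(x,\cdot)+g_t}$. Since $K_x\ge e^{-4M}K_{x'}$ for all $x,x'$, (A1) follows. Inequality (A2) holds because $e^{h+g}$ varies by a factor of at most $e^{4M}$.

By (A1), $T^*_{h,a}T_{h,b}$ has a unique fixed point $g$ in the Banach space of bounded functions modulo constants. Put $f=T_{h,b}g$ and $p=e^{h+f\oplus g}$. The $b$-integrals of $p$ equal one. Its $a$-integrals are constant, hence equal one by Fubini's theorem. Conversely, any such $p$ yields a fixed point, so $p$ is unique. Since $\log p(x,\cdot)$ has oscillation at most $4M$, we get $\|\log p\|\le4M$.

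Let $\delta$ be the bracket in (4), and let $f',g'$ correspond to $(h',a',b')$. By (A1) and (A2),

$$\operatorname{osc}(f-f')\le\lambda\operatorname{osc}(g-g')+C\delta,$$

and symmetrically. Both oscillations are therefore at most $C\delta$. Choose the free constant so that $g-g'$ vanishes at a point. Then $\|g-g'\|\le C\delta$ and $\|f-f'\|\le\|g-g'\|+C\delta$, which proves (4).

For part 2, let $\Delta=\log p_{h'}^{a,b}-\log p_h^{a,b}$. Then $\Delta-k$ is additive, $\|\Delta\|\le C\|k\|$, and

$$KL(S\,|\,S')=-S\Delta=S(e^\Delta-1-\Delta).$$

The first expression gives (5). The second gives $KL(S\,|\,S')\asymp\|\Delta\|_2^2$, where $\|\cdot\|_2$ is the $L^2(a\otimes b)$ norm. Clearly $\|\Delta\|_2\ge d_{a,b}(k)$. Since $S$ and $S'$ have the same marginals, $e^\Delta-1$ is orthogonal in $L^2(S)$ to the additive functions. Hence, for all $f,g$,

$$c\|\Delta\|_2^2\le S\big(\Delta(e^\Delta-1)\big)=S\big((k-f\oplus g)(e^\Delta-1)\big)\le C\|k-f\oplus g\|_2\|\Delta\|_2 ,$$

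which completes (6). Finally, $e^\Delta-1=\Delta+O(\|k\|^2)$. By the same orthogonality, the $L^2(S)$ distance from $k$ to the additive functions is $(S\Delta^2)^{1/2}+O(\|k\|^2)$. This gives (7). □

**Proof of Theorem 2.** Fix $h$. We have $\langle u,v\rangle_h=u(e^{f_v})$ and $\mathbf P_X=U^{f_V}$. Apply (3) with $v$ fixed. It shows that, under (8), $\mathbf P_X$ has law $D_\alpha$ given $V$, and that

$$V\sim\frac{e^{-\alpha f_v}D_\beta(dv)}{Z_h(\alpha,\beta)},\qquad Z_h(\alpha,\beta)=\int e^{-\alpha f_v}D_\beta(dv). \tag{11}$$

This proves condition 1, and condition 2 is symmetric.

Conversely, assume both conditions, and let $\Gamma$ be the law of $(U,V)$ given $h$. The map $u\mapsto u^{f_v}$ is a bijection. By condition 1 and (3), the law of $U$ given $(h,V=v)$ is therefore proportional to $\langle u,v\rangle_h^{-\tau}D_\alpha(du)$. Thus $\langle u,v\rangle_h^{\tau}\Gamma=D_\alpha\otimes\nu$ for a finite measure $\nu$. By condition 2, the same measure equals $\mu\otimes D_\beta$ for a finite measure $\mu$. It is consequently a multiple of $D_\alpha\otimes D_\beta$.

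If the masses are $\tau_1\ne\tau_2$, the same argument makes $\langle u,v\rangle_h^{\tau_1-\tau_2}$ the density of one product measure with respect to another, both equivalent to $D_\alpha\otimes D_\beta$. This proves Remark 2. □

**Proof of Proposition 1.** By (2), $D_\alpha(du)\prod_iu(dx_i)=m_\alpha(dx_{1:n})D_{\alpha_n}(du)$, where $m_\alpha$ is the law of the Pólya sequence. The joint law of $(h,U,V)$ and the sample is therefore

$$m_\alpha(dx_{1:n})\,m_\beta(dy_{1:n})\;\frac{e^{n\mathbb P_nh}\,\langle u,v\rangle_h^{-\tau-n}}{Z_h(\alpha,\beta)}\,H(dh)\,D_{\alpha_n}(du)\,D_{\beta_n}(dv), \tag{12}$$

which gives (9).

For propriety, represent $v\sim D_{\beta_n}$ as $w_0v_0+\sum_iw_i\delta_{y_i}$, with $v_0\sim D_\beta$ independent of $w\sim\mathrm{Dir}(\tau,1,\ldots,1)$. Put $\bar w_i=\max(w_i,e^{-2\|h\|})$. Then $e^{f_v}\ge\bar w_0e^{f_{v_0}}$ and $e^{f_v(x_i)}\ge\bar w_ie^{h(x_i,y_i)}$. For $0<\eta<1$ we have $\bar w_i\ge w_i^{1-\eta}e^{-2\eta\|h\|}$, so (11) gives

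$$e^{\ell_n(h)}\le E\Big[\bar w_0^{-\tau}\prod_{i\ge1}\bar w_i^{-1}\Big]\le e^{2\eta(n+\tau)\|h\|}\,E\Big[w_0^{-\tau(1-\eta)}\prod_{i\ge1}w_i^{-(1-\eta)}\Big].$$

The last expectation is finite. Choose $\eta$ with $2\eta(n+\tau)\le\delta$. □

**Proof of Theorem 3.** *Step 1: the marginals of $\kappa_h$.* By (11) and (2), for every $x$,

$$\int e^{h(x,y)}Z_h(\alpha+\delta_x,\beta+\delta_y)\,b(dy)=\iint e^{h(x,y)-f_v(x)}v(dy)\,e^{-\alpha f_v}D_\beta(dv)=Z_h(\alpha,\beta).$$

So the $b$-integral of $\kappa_h$ is one for every $x$. By symmetry its $a$-integral is one for every $y$.

*Step 2: a stationary iteration.* Let $\alpha',\beta'$ have equal mass. Under $\Pi_{\alpha',\beta',h}$ we have $U=(\mathbf P_X)^{-f_V}$, where $\mathbf P_X\sim D_{\alpha'}$ is independent of $V$, and symmetrically for $V$. The law of $V$ is therefore invariant under the Markov step

$$v\longmapsto B^{\,g},\qquad g=T^*_{h,A}(-f_v),$$

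where $A\sim D_{\alpha'}$ and $B\sim D_{\beta'}$ are drawn independently. In terms of $F=-f_v$, and modulo constants, the step is $F\mapsto T_{h,B}T^*_{h,A}F$.

*Step 3: coupling.* Fix $x_0,y_0,x,y$, and write $W(x,y)=Z_h(\alpha+\delta_x,\beta+\delta_y)$. By (11),

$$\frac{W(x,y)}{W(x_0,y)}=E\,e^{F(x)-F(x_0)},\qquad F=-f_V,\quad (U,V)\sim\Pi_{\alpha+\delta_{x_0},\,\beta+\delta_y,\,h}. \tag{13}$$

Run two stationary chains $F_j$ and $F'_j$, one for this law and one for the law with $y$ replaced by $y_0$. At step $j$ use the same $A_j\sim D_{\alpha+\delta_{x_0}}$ in both chains, together with

$$B_j=(1-\omega_j)B_j^0+\omega_j\delta_y,\qquad B'_j=(1-\omega_j)B_j^0+\omega_j\delta_{y_0}.$$

Here $B_j^0\sim D_\beta$ and $\omega_j\sim\mathrm{beta}(1,\tau)$, and all draws are independent. Since $\|B_j-B'_j\|_1\le2\omega_j$, (A1) and (A2) give

$$\operatorname{osc}(F_j-F'_j)\le4M\lambda^j+C\sum_{i=1}^j\lambda^{j-i}\omega_i .$$

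The right side has mean at most $4M\lambda^j+C/(1+\tau)$. Moreover, $F_j(x)-F_j(x_0)$ and $F'_j(x)-F'_j(x_0)$ lie in $[-2M,2M]$. By stationarity we may let $j\to\infty$ in (13), and we conclude that

$$\rho(x,y)=\log\frac{W(x,y)\,W(x_0,y_0)}{W(x_0,y)\,W(x,y_0)}\qquad\text{satisfies}\qquad\|\rho\|\le\frac C{1+\tau}.$$

*Step 4: part 1.* The function $\log\kappa_h-h-\rho$ is additive. By Step 1 and the uniqueness in Lemma 1, $\kappa_h=p^{a,b}_{h+\rho}$. Now apply (4), with $M+C$ in place of $M$.

*Step 5: part 2.* Put $k=h'-h$ and $h_t=h+tk$, for $0\le t\le1$. Differentiating the normalizing constants in (9) gives

$$\frac d{dt}\ell_n(h_t)=n\mathbb P_nk-(n+\tau)\,E_{\alpha_n,\beta_n,h_t}[\mathbf Pk]+\tau\,E_{\alpha,\beta,h_t}[\mathbf Pk].$$

The last term is at most $\tau\|k\|$ in absolute value. Let $a_n,b_n$ be the normalizations of $\alpha_n,\beta_n$. By part 1, the first expectation is within $C\|k\|/(n+\tau)$ of $S_{h_t}^{a_n,b_n}k$. Since $\|a_n-\hat a\|_1$ and $\|b_n-\hat b\|_1$ are at most $2\tau/(n+\tau)$, (4) shows that this is within $C\tau\|k\|/(n+\tau)$ of $S_{h_t}^{\hat a,\hat b}k$. By (5) and (6), the last quantity is the derivative of $\Lambda_{h_t}(\hat a,\hat b)$. Hence

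$$\Big|\frac{d}{dt}\,r_n(h_t)\Big|\le C(1+\tau)\|k\|.$$

Finally, $Z_0=1$ and $\Lambda_0=0$, so $r_n(0)=0$. □

**Proof of Theorem 4.** Let $M$ bound $\|h_\psi\|$ on the support of the prior. Constants may now depend also on $s$ and $\tau$. Write $p_0=p_{h_0}^{a_0,b_0}$, $\hat p=p_{h_0}^{\hat a,\hat b}$ and $\hat S=S_{h_0}^{\hat a,\hat b}$. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm under $\hat a$, $\hat b$ or $\hat a\otimes\hat b$.

*Step 1: centred functions.* Call a bounded $w$ centred if its $b_0$-integral vanishes for every $x$ and its $a_0$-integral vanishes for every $y$. Expanding second moments, and separating the $n$ terms $w(X_i,Y_i)$, gives

$$\Big\|\int w\,d\hat b\Big\|_2+\Big\|\int w\,d\hat a\Big\|_2=O_P(n^{-1/2}),\qquad\iint w\,d\hat a\,d\hat b=O_P(n^{-1}). \tag{14}$$

The function $p_0-1$ is centred. Since $p_0\ge e^{-4M}$, the two conditional expectation operators of $P_0$ are contractions for the oscillation. The equations $f=E[s-g\mid X]$ and $g=E[s-f\mid Y]$ therefore have bounded solutions valid at every point, by the fixed point argument of Lemma 1. Thus $\tilde s=s-f\oplus g$ is bounded, and $\tilde sp_0$ is centred.

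*Step 2: the empirical bridge.* Write $\hat p=p_0e^{f\oplus g}$ with $\hat af=0$. Then $f$ and $g$ are bounded by a constant, and $\|f\oplus g\|_2^2=\|f\|_2^2+\|g\|_2^2$. Using the marginals of $\hat p$,

$$c\big(\|f\|_2^2+\|g\|_2^2\big)\le\iint(f\oplus g)(\hat p-p_0)\,d\hat a\,d\hat b=-\iint(f\oplus g)(p_0-1)\,d\hat a\,d\hat b .$$

By the Cauchy–Schwarz inequality and (14), $\|f\|_2+\|g\|_2=O_P(n^{-1/2})$.

*Step 3: the score.* Expand $e^{f\oplus g}=\{1+(e^f-1)\}\{1+(e^g-1)\}$ in the integral $\hat S\tilde s$. By Step 2 and (14), applied to $\tilde sp_0$, each of the four terms is $O_P(n^{-1})$. Since $\mathbb P_n$ and $\hat S$ have the same marginals,

$$\zeta_n:=\sqrt n(\mathbb P_n-\hat S)s=\sqrt n(\mathbb P_n-\hat S)\tilde s=\sqrt n\,\mathbb P_n\tilde s+o_P(1).$$

*Step 4: the information.* Define the matrix $\hat I$ by $t^T\hat It=\inf_{f,g}\hat S(t^Ts-f\oplus g)^2$, and fix $w=t^T\tilde s$. By Step 2 and the law of large numbers for V-statistics, $\hat Sw^2\to t^TIt$ in probability. By Step 2 and (14), both $\|\int w\hat p\,d\hat b\|_2$ and $\|\int w\hat p\,d\hat a\|_2$ are $o_P(1)$. Hence, uniformly over all $f,g$ with $\hat af=0$,

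$$|\hat S(w\,(f\oplus g))|\le o_P(1)\big(\|f\|_2+\|g\|_2\big),\qquad\hat S(f\oplus g)^2\ge c\big(\|f\|_2^2+\|g\|_2^2\big).$$

The infimum is therefore $\hat Sw^2+o_P(1)$, and $\hat I\to I$ in probability.

*Step 5: conclusion.* Put $\psi=\psi_0+t/\sqrt n$. By (10) and (5), on the support of the prior,

$$\ell_n(h_\psi)-\ell_n(h_0)=t^T\zeta_n-nKL\big(\hat S\,|\,S_{h_\psi}^{\hat a,\hat b}\big)+O(|t|/\sqrt n).$$

By (7), this equals $t^T\sqrt n\,\mathbb P_n\tilde s-\frac12t^TIt+o_P(1)$, uniformly for $t$ in compact sets. By (6), it is at most $|t||\zeta_n|-c\,t^T\hat It+C$ on the whole support. As $\zeta_n$ is tight and $\hat I\to I$, this bound makes the tails uniformly negligible. The unnormalized posterior density of $t$ thus differs in $L^1$ by $o_P(1)$ from a fixed positive multiple of $\exp(t^T\sqrt n\,\mathbb P_n\tilde s-\frac12t^TIt)$. Normalizing proves the theorem. □

**Proof of Theorem 5.** Constants depend only on $M$ and $\tau$, and $n$ is large. Write $\hat d=d_{\hat a,\hat b}$ and $d_0=d_{a_0,b_0}$.

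*Step 1: conditioning on the marginals.* Let $\pi$ be a uniform random permutation independent of the data, and define $Y'$ by $Y_i=Y'_{\pi(i)}$. For any permutation $\pi$ put

$$Q_h(\pi)=\frac1{n!}\exp\Big\{\sum_ih(X_i,Y'_{\pi(i)})-\Psi(h)\Big\},$$

where $\Psi(h)$ makes the total equal to one. Given $(X,Y')$, the permutation $\pi$ has law $Q_{h_0}$. We claim that

$$0\le\Psi(h)-n\Lambda_h(\hat a,\hat b)\le C\log n\qquad\text{for }\|h\|\le3M. \tag{15}$$

The difference equals $\log(n^n\operatorname{per}A/n!)$, where $A_{ij}=p_h^{\hat a,\hat b}(X_i,Y'_j)/n$ is doubly stochastic. The lower bound is the van der Waerden inequality $\operatorname{per}A\ge n!/n^n$ (Egorychev (1981); Falikman (1981)).

For the upper bound we argue as in Barvinok (2016), Chapter 3. The entries of $A$ are at most $1/m$, where $m=\lfloor ne^{-12M}\rfloor$. Each row is therefore a convex combination of vectors with $m$ entries equal to $1/m$ and the others zero. Bregman (1973) proved that a zero-one matrix with all row sums $m$ has permanent at most $(m!)^{n/m}$. By multilinearity,

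$$\operatorname{per}A\le(m!)^{n/m}m^{-n}\le(em)^{n/m}e^{-n}.$$

Since $n^n/n!\le e^n$, (15) follows. Together with (10), it gives, for every set $E$,

$$H_n(E)\le n^C\,\frac{\int_E(Q_h/Q_{h_0})(\pi)\,H(dh)}{\int(Q_h/Q_{h_0})(\pi)\,H(dh)} . \tag{16}$$

*Step 2: divergences.* Let $\|h\|,\|h'\|\le M$. Use (15), and apply (5) and (6) at the midpoint of each triple of arguments below. This yields

$$\log\sum_\pi\sqrt{Q_hQ_{h'}}=\Psi\big(\tfrac{h+h'}2\big)-\tfrac12\Psi(h)-\tfrac12\Psi(h')\le-cn\,\hat d(h-h')^2+C\log n, \tag{17}$$

$$\log\sum_\pi\frac{Q_{h'}^2}{Q_h}=\Psi(2h'-h)-2\Psi(h')+\Psi(h)\le Cn\|h-h'\|^2+C\log n. \tag{18}$$

*Step 3: the denominator.* Let $B=\{\|h-h_0\|\le\varepsilon_n\}$. By Jensen's inequality and (18), the reciprocal of $H(B)^{-1}\int_BQ_h/Q_{h_0}\,dH$ has conditional mean at most $e^{Cn\varepsilon_n^2}$. With probability tending to one, the denominator in (16) thus exceeds $e^{-(c_1+C+1)n\varepsilon_n^2}$.

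*Step 4: comparison of norms.* Let $E=\{d_0(h-h_0)>K\varepsilon_n,\ \|h\|\le M\}$. Cover $E\cap\mathcal H_n$ by at most $e^{c_3n\varepsilon_n^2}$ balls of radius $2\varepsilon_n$, with centres $h_j$ in that set. For any $a,b,k$,

$$d_{a,b}(k)^2=\tfrac14\int\{k(x,y)-k(x,y')-k(x',y)+k(x',y')\}^2\,a(dx)a(dx')b(dy)b(dy').$$

So $\hat d(h_j-h_0)^2$ is a V-statistic of order four with a bounded nonnegative kernel. It is at least half the corresponding U-statistic, whose mean is $d_0(h_j-h_0)^2$. The Chernoff bound for averages of $\lfloor n/4\rfloor$ independent terms applies to this U-statistic (Hoeffding (1963), Section 5). Hence

$$\hat d(h_j-h_0)\ge K\varepsilon_n/2\quad\text{for all }j,$$

except on an event of probability at most $e^{(c_3-cK^2)n\varepsilon_n^2}$. This event depends only on $(X,Y')$, and we work on its complement.

*Step 5: the numerator.* Let $\varphi_j=1\{Q_{h_j}\ge Q_{h_0}\}$ and $\varphi=\max_j\varphi_j$. By (17), both $Q_{h_0}\varphi_j$ and $Q_{h_j}(1-\varphi_j)$ are at most $e^{(C-cK^2)n\varepsilon_n^2}$. For $h$ in the $j$th ball with $\|h\|\le M$, the Cauchy–Schwarz inequality and (18) give a bound of the same form for $Q_h(1-\varphi)$. Consequently $Q_{h_0}\varphi\le e^{(c_3+C-cK^2)n\varepsilon_n^2}$, and

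$$Q_{h_0}\Big[(1-\varphi)\int_E\frac{Q_h}{Q_{h_0}}\,dH\Big]\le e^{(C-cK^2)n\varepsilon_n^2}+e^{-c_2n\varepsilon_n^2}.$$

Choose first $c_2$ and then $K$ large. Since $n^C\le e^{Cn\varepsilon_n^2}$, (16), Step 3 and Markov's inequality give $H_n(E)\to0$ in probability. None of the bounds depends on $a_0$ or $b_0$. □

**Proof of Theorem 6.** The norm $\|h\|\le\sum_j\sigma_j|\xi_j|$ has an exponential moment, so the posterior is proper for every sample. Denote its expectation by $E_n$. Let $k$ be as in part 2 and put $L=\sum_j|k_j|/\sigma_j$.

Shifting each $\xi_j$ by $tk_j/\sigma_j$ multiplies the law of $(\xi_j)$ by a density between $e^{-L|t|}$ and $e^{L|t|}$. Replacing $h$ by $h+tk$ multiplies the fraction in (12) by

$$\frac{Z_h(\alpha,\beta)}{Z_{h+tk}(\alpha,\beta)}\,(\mathbf Pe^{tk})^{-\tau}\cdot e^{nt\mathbb P_nk}\,(\mathbf Pe^{tk})^{-n}.$$

The first two factors together lie between $e^{-2\tau|t|\|k\|}$ and $e^{2\tau|t|\|k\|}$. Integrating, we obtain for every sample

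$$\Big|\log E_n\exp\big\{nt\,\mathbb P_nk-n\log\mathbf Pe^{tk}\big\}\Big|\le(L+2\tau\|k\|)\,|t| . \tag{19}$$

Take $t=-z/\sqrt n$ and put $G_n=\sqrt n(\mathbf Pk-\mathbb P_nk)$. The exponent in (19) is then $zG_n-n\log\mathbf Pe^{t(k-\mathbf Pk)}$. By Hoeffding's lemma, the subtracted term is at most $z^2\|k\|^2/2$. Thus $E_ne^{zG_n}$ is bounded in $n$ for each real $z$.

In particular, $\mathbf Pk-\mathbb P_nk\to0$ in posterior probability for every $k$ in the span of the $\phi_j$. By density this holds for every continuous $k$. Since $\mathbb P_n\to P_0$ weakly almost surely, part 1 follows.

Uniformly in $\mathbf P$, the subtracted term equals $\frac12z^2\mathrm{Var}_{\mathbf P}k+O(n^{-1/2})$. By part 1, $\mathrm{Var}_{\mathbf P}k\to\mathrm{Var}_{P_0}k$ in posterior probability. Since $E_ne^{2zG_n}$ is bounded, (19) and the Cauchy–Schwarz inequality give

$$E_ne^{zG_n}\to\exp\big(\tfrac12z^2\mathrm{Var}_{P_0}k\big)\qquad\text{for all }z.$$

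This proves part 2. □

**Proof of Proposition 2.** By Jackson's theorem, some polynomial of degree less than $J_n\asymp\varepsilon_n^{-1/\gamma}$ in each variable is within $\varepsilon_n/2$ of $h_0$. For large $n$ its Chebyshev coefficients are at most $2^{d+1}M$ in absolute value. Changing each of them by at most $\varepsilon_n/(2J_n^d)$ keeps the polynomial within $\varepsilon_n$ of $h_0$, and truncation does not increase this distance. The prior mass in condition 1 is therefore at least $\exp(-CJ_n^d\log n)$, and $J_n^d\log n\asymp n\varepsilon_n^2$.

For condition 2, let $\mathcal H_n$ consist of the functions obtainable with $J\le RJ_n$. Its complement has prior mass at most $\exp(-cR^dn\varepsilon_n^2)$. A grid on the coefficients shows that its log covering number is $O(R^dn\varepsilon_n^2)$. Take $R$ large. □
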